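# Exact Maximum Likelihood for the Gaussian Rank-Decomposition-Based Matrix Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-decomposition-based factor model (RaDFaM) writes a matrix observation as $X=UV^\top$, where the columns of the latent matrices $U$ and $V$ follow vector factor models. We study its exact likelihood for independent observations with Gaussian latent vectors and known latent rank.

We prove that the log-likelihood is geodesically concave in the unrestricted row and column covariance matrices, for all dimensions, latent ranks and sample sizes. Whenever a maximizer exists, the EM algorithm converges to one from every starting point, with an explicit $O(1/m)$ bound on the likelihood gap after $m$ steps. Concavity extends to a penalized factor model with diagonal idiosyncratic covariances, although we do not treat fixed factor numbers.

The proof represents the Bessel function of a real matrix argument through Wishart eigenvalues. This also gives a deterministic algorithm that comes within $\varepsilon$ of the best log-likelihood in a ball of radius $B$, using a number of real-number operations polynomial in the problem size, $B$, $1/\varepsilon$ and the logarithm of a condition number of the data.

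For the tensor version of the model, concavity and global convergence hold when the CP decomposition is almost surely unique. Without uniqueness concavity can fail: a third-order model with two known mode covariances has exponentially many nonglobal local maxima with probability tending to one.

## 1 Introduction

Factor models for matrix-valued data are mostly fitted by principal components or by a Gaussian working likelihood. Zhang, Liu, Guo, Yuen and Welsh (2022) derived such a model from a random rank decomposition. They closed by proposing its extension to tensors and suggesting EM-type algorithms for the maximum likelihood estimator. This paper asks whether such algorithms actually find that estimator, and whether their steps can be computed.

### 1.1 The Hierarchical Model and Its Likelihood

For $X\in\mathbb R^{p_1\times p_2}$, RaDFaM postulates
$$
X=UV^\top=\sum_{i=1}^l U_iV_i^\top,\qquad U_i=RA_i+\xi_i,\qquad V_i=CB_i+\eta_i, \tag{1}
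$$
with loading matrices $R$ and $C$ having $k_1$ and $k_2$ columns. Expanding the product gives a bilinear factor term, two mode-wise factor terms and a noise term. We take the factors and errors to be independent, centered and Gaussian, so that
$$
U_i\sim N(0,\Sigma_1),\quad \Sigma_1=R\Psi_AR^\top+\Psi_\xi,\qquad
V_i\sim N(0,\Sigma_2),\quad \Sigma_2=C\Psi_BC^\top+\Psi_\eta .
$$

The covariance of $\operatorname{vec}(X)$ is $l\,\Sigma_2\otimes\Sigma_1$, but $X$ is not Gaussian. It has no Lebesgue density when $l<\min(p_1,p_2)$. Its likelihood is an integral over all factorizations of $X$, including the pairs $(UG,VG^{-\top})$ for every invertible $G$. Such an integral could have many local maxima, and its dimension grows with the size of the problem.

### 1.2 Geodesic Concavity and Wishart Structure

Let $\mathcal P_p$ be the cone of $p\times p$ positive definite matrices. Geodesics through $\Sigma=(\Sigma_1,\Sigma_2)\in\mathcal M=\mathcal P_{p_1}\times\mathcal P_{p_2}$ have the form
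$$
\Sigma_d(\tau)=\Sigma_d^{1/2}e^{\tau H_d}\Sigma_d^{1/2},\qquad H_d=H_d^\top,\quad d=1,2. \tag{2}
$$
The associated distance is $\operatorname{dist}\{\Sigma(0),\Sigma(1)\}=(\|H_1\|_F^2+\|H_2\|_F^2)^{1/2}$. A function is *geodesically concave* if it is concave along each of these curves. Every stationary point of such a function is a global maximum.

The complete-data log-likelihood of $(U,V)$ has this property. Our main result is that it survives integration over the latent variables (Theorem 1). This is not automatic, since the corresponding statement is false for third-order tensors (Theorem 4).

The proof replaces the integral over factorizations by an average over the eigenvalues of a large Wishart matrix. In logarithmic coordinates the new integrand is log-concave in the ordinary sense, so Prékopa's theorem applies. The same average is a ratio of Pfaffians. One representation therefore gives both global convergence of EM (Theorem 2) and computation with polynomially many operations (Theorem 3).

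### 1.3 Related Work and Organization

Zhang et al. (2022) estimate the loadings from second moments. Yuan et al. (2023) use a Gaussian quasi-likelihood for the related additive model. Neither studies the likelihood of (1).

For matrix normal data, geodesic concavity is due to Wiesel (2012). It underlies the existence theory of Drton, Kuriki and Hoff (2021), and the guarantees of Franks et al. (2021) and He and Cheng (2026) for matrix and tensor normal models. Those likelihoods involve no latent integral. General EM theory gives stationarity (Wu, 1983; Kunstner, Kumar and Schmidt, 2021) or guarantees from a good initial value (Balakrishnan, Wainwright and Yu, 2017). Our convergence proof combines the usual EM inequality with a curvature comparison in the manner of Zhang and Sra (2016).

The special function in the likelihood was introduced by Herz (1955). It also appears in matrix Laplace densities (Kozubowski, Mazur and Podgórski, 2023) and as the normalizing constant of the matrix generalized inverse Gaussian law. Its log-concavity on the logarithmic scale is known for a scalar argument (see Baricz, Ponnusamy and Vuorinen, 2011). Computation has relied on Laplace approximation (Butler and Wood, 2003) and Markov chains (Hamura, Irie and Sugasawa, 2024). We know of no earlier proof of this concavity for a real matrix argument, and no deterministic polynomial bound for its evaluation.

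The identity behind Proposition 2 is a duality of a kind known in random matrix theory (Fyodorov and Strahov, 2002; Desrosiers, 2009). Our contributions there are an explicit error bound and the use of the duality for concavity and computation. The tensor counterexample starts from the six decompositions of a $5\times3\times3$ array described by ten Berge (2004).

Section 2 derives the likelihood, the EM algorithm and the Wishart representation. Section 3 states the main results, and Section 4 discusses what remains open. All proofs are in the appendices.

## 2 Likelihood Estimation for Matrix-Valued Observations

Let $X_1,\dots,X_T$ be independent observations from (1). Transposing if necessary, assume $p_1\ge p_2$. Each $X_t$ almost surely has rank $r=\min(l,p_2)$.

### 2.1 The Exact Likelihood

Let $d\mu(W)=\det(W)^{-(r+1)/2}dW$. This measure on $\mathcal P_r$ is invariant under congruence and inversion. For $\nu\in\mathbb R$, $x\in(0,\infty)^r$ and $D_x=\operatorname{diag}(x)$, define the matrix Bessel function
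$$
K_\nu(x)=\int_{\mathcal P_r}\det(W)^\nu\exp\{-\operatorname{tr}W-\operatorname{tr}(D_xW^{-1})\}\,d\mu(W),
$$
and put
$$
\varphi_\nu(z)=-\log K_\nu(e^{z_1},\dots,e^{z_r}).
$$
The function $\varphi_\nu$ is smooth, symmetric and increasing in each coordinate. The substitution $W\mapsto D_x^{1/2}W^{-1}D_x^{1/2}$ gives
$$
K_\nu(x)=\Big(\prod_i x_i\Big)^{\nu}K_{-\nu}(x). \tag{3}
$$

The likelihood involves the following constants.

| | $\nu$ | $a_0$ | $a_1$ | $a_2$ |
|---|---|---|---|---|
| $l\le p_2$ | $(p_1-p_2)/2$ | $(p_1-p_2)/2$ | $l$ | $l$ |
| $l>p_2$ | $(l-p_1)/2$ | $0$ | $p_2$ | $p_1$ |

**Proposition 1** (Likelihood and E-step). *Let $X$ have rank $r$, and let the columns of $Q$ be a basis of its column space. Take the singular value decomposition*
$$
Y=\Sigma_1^{-1/2}X\Sigma_2^{-1/2}=\sum_{i=1}^r s_iu_iv_i^\top,
$$
*and put $z_i=\log(s_i^2/4)$. Up to a term free of $\Sigma$, the log-likelihood of $X$ is*
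$$
\log f_\Sigma(X)=-\frac{a_1}2\log\det\Sigma_1-\frac{a_2}2\log\det\Sigma_2-a_0\log\det(Q^\top\Sigma_1^{-1}Q)-\varphi_\nu(z). \tag{4}
$$
*With $g_i=\partial_i\varphi_\nu(z)$,*
$$
\begin{aligned}
\Sigma_1^{-1/2}\,\mathbb E_\Sigma(UU^\top\mid X)\,\Sigma_1^{-1/2}&=(l-a_1)I+2\sum_i(a_0+g_i)u_iu_i^\top,\\
\Sigma_2^{-1/2}\,\mathbb E_\Sigma(VV^\top\mid X)\,\Sigma_2^{-1/2}&=(l-a_2)I+2\sum_i g_iv_iv_i^\top .
\end{aligned} \tag{5}
$$

We work with the normalized log-likelihood
$$
\mathcal L(\Sigma)=\frac2{Tl}\sum_{t=1}^T\log f_\Sigma(X_t).
$$

### 2.2 EM Estimators for Covariance and Loading Matrices

Define
$$
S_1(\Sigma)=\frac1{Tl}\sum_t\mathbb E_\Sigma(UU^\top\mid X=X_t),\qquad
S_2(\Sigma)=\frac1{Tl}\sum_t\mathbb E_\Sigma(VV^\top\mid X=X_t).
$$

> **Algorithm 1: EM for RaDFaM**
>
> 1. **Input:** the observations, the latent rank $l$, a starting point $\Sigma^{(0)}\in\mathcal M$ and a step size $\gamma\in[1/2,1]$.
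> 2. For $m=0,1,\dots$, compute $S_d(\Sigma^{(m)})$ from (5) and set
> $$\Sigma_d^{(m+1)}=(1-\gamma)\Sigma_d^{(m)}+\gamma S_d(\Sigma^{(m)}),\qquad d=1,2.$$
> 3. **Output:** the last iterate $\widehat\Sigma$. Estimate the loading spaces by the leading $k_1$ and $k_2$ eigenvectors of $\widehat\Sigma_1$ and $\widehat\Sigma_2$.

The choice $\gamma=1$ is ordinary EM (Dempster, Laird and Rubin, 1977). It requires $S_1$ and $S_2$ to be nonsingular. This condition does not depend on $\Sigma$. It holds almost surely when $Tl\ge p_1$, and it holds whenever $\mathcal L$ is bounded above (Appendix A). For $\gamma<1$ the algorithm is always defined.

### 2.3 A Wishart Representation

By (3), it suffices to consider $\nu\ge0$. Let $\Gamma_r$ denote the multivariate gamma function.

**Proposition 2** (Wishart representation). *Let $\nu\ge0$ and $c=\nu+(r+1)/2$. Take an integer $n\ge 8c$ and put $b=n/2+\nu$. Let $0<y_1<\dots<y_n$ have density proportional to*
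$$
\prod_j y_j^{\nu-1/2}e^{-y_j}\prod_{j<k}(y_k-y_j), \tag{6}
$$
*and define*
$$
K_{\nu,n}(x)=b^{r\nu}\,\Gamma_r(n/2)\;\mathbb E\prod_{i=1}^r\prod_{j=1}^n\Big(y_j+\frac{x_i}b\Big)^{-1/2}. \tag{7}
$$
*Then, for every $x\in(0,\infty)^r$,*
$$
0\le\log K_{\nu,n}(x)-\log K_\nu(x)\le\frac4n\Big(\sum_ix_i+rc^2\Big). \tag{8}
$$

The integrand defining $K_\nu$ depends on the eigenvectors of $W$. Formula (7) involves only eigenvalues.

## 3 Global Properties

### 3.1 Assumptions

**Assumption 1.** *Model: the likelihood is that of $T$ independent observations from (1), with independent centered Gaussian basis vectors and known $l$. The parameter $\Sigma$ ranges over $\mathcal M$.*

**Assumption 2.** *Data: every $X_t$ has rank $\min(l,p_1,p_2)$.*

Assumption 1 leaves the idiosyncratic covariances unrestricted. Assumption 2 holds almost surely under the model. The results of Subsection 3.2 are deterministic, so they apply to any data of this rank, however generated. They need no eigengap, factor strength or sample size condition.

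### 3.2 Concavity, Convergence and Computation

**Theorem 1** (Concavity). *The function $\varphi_\nu$ is convex on $\mathbb R^r$ for every $r\ge1$ and every real $\nu$. Under Assumptions 1–2, $\mathcal L$ is geodesically concave on $\mathcal M$ for all $p_1,p_2,l$ and $T$.*

Thus the likelihood has no saddle points and no nonglobal local maxima. A maximizer need not exist in a small sample, so the next result compares EM with an arbitrary competitor.

**Theorem 2** (Global convergence). *Suppose Assumptions 1–2 hold. If $\gamma=1$, suppose also that $S_1$ and $S_2$ are nonsingular. For any $\Sigma^{(0)},\Sigma^*\in\mathcal M$ and $m\ge1$,*
$$
\mathcal L(\Sigma^*)-\mathcal L(\Sigma^{(m)})\le\frac{16\rho^2}{m},
$$
*where*
$$
\rho=1+\operatorname{dist}(\Sigma^{(0)},\Sigma^*)+4\{\mathcal L(\Sigma^*)-\mathcal L(\Sigma^{(0)})\}_+ .
$$
*In particular, $\mathcal L(\Sigma^{(m)})$ increases to $\sup\mathcal L$. If the supremum is attained, the whole sequence $\Sigma^{(m)}$ converges to a global maximizer.*

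We turn to the cost of the iterations. An *operation* means a real arithmetic operation or comparison, an evaluation of an elementary function, or a spectral decomposition of a matrix of polynomial size.

**Theorem 3** (Computation).

1. *If $2\nu$ is an integer, $\log K_\nu(x)$ can be computed deterministically to additive error $\varepsilon\in(0,1)$. The number of operations is polynomial in $r$, $|\nu|$, $\max_ix_i$, $\max_i|\log x_i|$ and $1/\varepsilon$.*

2. *Suppose Assumptions 1–2 hold, and scale the data so that $\max_t\|X_t\|_F=1$. Let $1/\kappa$ be the smallest nonzero singular value among the $X_t$. Given $B\ge1$ and $\varepsilon\in(0,1)$, a deterministic approximate version of Algorithm 1 returns $\widehat\Sigma$ with*
$$
\mathcal L(\widehat\Sigma)\ge\max_{\operatorname{dist}\{\Sigma,(I,I)\}\le B}\mathcal L(\Sigma)-\varepsilon .
$$
*The number of operations is polynomial in $p_1,p_2,l,T,B,\log\kappa$ and $1/\varepsilon$.*

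The distance from $(I,I)$ is logarithmic in the eigenvalues of $\Sigma$. A polynomial radius therefore covers even exponentially large factor strengths.

We can also impose a factor structure while letting the data choose the factor numbers. Let $\mathcal F$ consist of all $(\Sigma_1,\Sigma_2,\Psi_1,\Psi_2)$ with $\Psi_d$ diagonal and $\Sigma_d\succeq\Psi_d\succ0$. The common part of mode $d$ is $\Sigma_d-\Psi_d$. For $\lambda_1,\lambda_2\ge0$, put
$$
\mathcal L_\lambda(\Sigma,\Psi)=\mathcal L(\Sigma)-\sum_{d=1}^2\lambda_d\log\det(\Psi_d^{-1}\Sigma_d).
$$

**Corollary 1** (Penalized factor model). *Under Assumptions 1–2, $\mathcal F$ is geodesically convex and $\mathcal L_\lambda$ is geodesically concave on it. Every limit point in $\mathcal F$ of penalized EM with exact E- and M-steps is a global maximizer. At any maximizer, $\operatorname{rank}(\Sigma_d-\Psi_d)$ equals the number of eigenvalues of $\Psi_d^{-1}S_d(\Sigma)$ that exceed $1+\lambda_d$.*

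### 3.3 Tensor-Valued Observations

The Gaussian form of the tensor model proposed by Zhang et al. (2022) is
$$
\mathcal X=\sum_{i=1}^lU_{1,i}\circ\cdots\circ U_{D,i},\qquad U_{d,i}\sim N(0,\Sigma_d)\ \text{independently}, \tag{9}
$$
where $\circ$ is the outer product. The space $\mathcal M$, the function $\mathcal L$ and the EM update extend to $D$ modes in the obvious way.

**Theorem 4** (Tensors). *Consider $T$ independent observations from (9), with $l$ known.*

1. *Suppose $\mathcal X$ almost surely determines its unordered set of $l$ rank-one terms. Then, almost surely, $\mathcal L$ is geodesically concave and the conclusions of Theorem 2 hold. For $\gamma=1$ we again require nonsingular $S_d$.*

2. *Let $D=3$, $l=5$ and $(p_1,p_2,p_3)=(5T,3,3)$, with $\Sigma_2=\Sigma_3=I$ known. Whatever the true $\Sigma_1$, its likelihood has at least $5^T$ local maxima that are not global, with probability tending to one as $T\to\infty$.*

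Part 1 applies, for example, when $\sum_d\min(p_d,l)\ge2l+D-1$ (Sidiropoulos and Bro, 2000). It also applies in the format of part 2 for every $l\le4$. In that format, concavity is lost at the first rank for which the decomposition is not unique. For matrices the decomposition is never unique once $l\ge2$, and yet concavity always holds.

## 4 Discussion and Future Work

For the Gaussian matrix model with unrestricted covariances, exact maximum likelihood is a geodesically concave problem that EM solves from any starting point. For tensors, the same conclusion needs a further condition, and uniqueness of the CP decomposition is sufficient.

Several questions remain. Fixing $k_1$ and $k_2$ together with diagonal idiosyncratic covariances imposes a rank constraint, which our results do not cover. Theorem 3 gives a polynomial operation count, but we have not optimized its degree or studied floating-point stability. The tensor E-step in Theorem 4 uses a CP decomposition of each observation, whose cost we do not bound. Finally, it would be useful to know which non-Gaussian laws for $U$ and $V$ preserve Theorem 1.

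## Supplementary Material

We use the following classical results.

- **Prékopa (1973).** If $F(u,v)$ is log-concave on a Euclidean space, so is $\int F(u,v)\,dv$.
- **Matrix integrals** (Muirhead, 1982, Chapters 2–3). For $n\ge r$,
$$
\int_{\mathbb R^{r\times n}}F(ZZ^\top)\,dZ=\frac{\pi^{rn/2}}{\Gamma_r(n/2)}\int_{\mathcal P_r}F(W)\det(W)^{n/2}\,d\mu(W). \tag{10}
$$
For $b>(n-1)/2$, let $\Omega\in\mathcal P_n$ have density proportional to $\det(\Omega)^{b-(n+1)/2}e^{-\operatorname{tr}\Omega}$. Then $\mathbb Ee^{-\operatorname{tr}(\Omega G)}=\det(I+G)^{-b}$ for symmetric $G\succ-I$. When $b=n/2+\nu$, the ordered eigenvalues of $\Omega$ have density (6).
- **de Bruijn (1955).** For even $n$ and a weight $w\ge0$ with finite moments,
$$
\begin{aligned}
Z(w)&:=\int_{y_1<\dots<y_n}\prod_jw(y_j)\prod_{j<k}(y_k-y_j)\,dy\\
&=\operatorname{Pf}\Big[\iint\operatorname{sgn}(y'-y)\,y^{j-1}(y')^{k-1}w(y)w(y')\,dy\,dy'\Big]_{j,k=1}^n .
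\end{aligned} \tag{11}
$$

### Appendix A: Proof of Proposition 1

**The case $l\le p_2$.** Let $G$ be the top $l\times l$ block of $U$, which is almost surely invertible. Write
$$
U=U_0G,\qquad V=V_0G^{-\top},\qquad U_0=\begin{pmatrix}I\\E\end{pmatrix}.
$$
Then $X=U_0V_0^\top$, and $(E,V_0)$ are coordinates for $X$. The Jacobian is
$$
dU\,dV=|\det G|^{p_1-p_2}\,\frac{dG}{|\det G|^{l}}\,dE\,dV_0 .
$$
Put $W=GG^\top$, $P_1=U_0^\top\Sigma_1^{-1}U_0$ and $P_2=V_0^\top\Sigma_2^{-1}V_0$. By (10), the density of $(E,V_0)$ is proportional to
$$
(\det\Sigma_1\det\Sigma_2)^{-l/2}\int\det(W)^\nu\exp\Big\{-\tfrac12\operatorname{tr}(P_1W)-\tfrac12\operatorname{tr}(P_2W^{-1})\Big\}\,d\mu(W).
$$
Substitute $W\mapsto2P_1^{-1/2}WP_1^{-1/2}$. The eigenvalues of $P_1P_2$ are the $s_i^2$, so we obtain (4) with $Q=U_0$. Another basis $Q$, or another choice of $l$ rows for the coordinates, changes only the term free of $\Sigma$.

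**The case $l>p_2$.** Given $V$, the matrix $X$ is matrix normal with row covariance $\Sigma_1$ and column covariance $W=VV^\top$. The latter is Wishart with $l$ degrees of freedom. The density of $X$ is therefore proportional to
$$
\det(\Sigma_1)^{-p_2/2}\det(\Sigma_2)^{-l/2}\int\det(W)^{\nu}\exp\Big\{-\tfrac12\operatorname{tr}(\Sigma_2^{-1}W)-\tfrac12\operatorname{tr}(X^\top\Sigma_1^{-1}XW^{-1})\Big\}\,d\mu(W).
$$
The substitution $W\mapsto2\Sigma_2^{1/2}W\Sigma_2^{1/2}$ gives (4).

**The EM inequality.** In both cases, $f_\Sigma(X)$ is the integral of the density of $(U,V)$ against a measure on $\{UV^\top=X\}$ that does not depend on $\Sigma$. This defines mutually equivalent conditional laws for every $X$ of rank $r$.

From now on we identify a pair of matrices with a block diagonal matrix. Put $M=\Sigma^{-1/2}S(\Sigma)\Sigma^{-1/2}$. For block diagonal $N\succ0$, Jensen's inequality gives
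$$
\mathcal L(\Sigma^{1/2}N\Sigma^{1/2})-\mathcal L(\Sigma)\ge q(N):=\operatorname{tr}M-\operatorname{tr}(N^{-1}M)-\log\det N. \tag{12}
$$
If $M$ is singular, then $q$ is unbounded above, and hence so is $\mathcal L$. If $Tl\ge p_1$, the latent scatter matrices are almost surely positive definite, and so are their conditional expectations.

Both sides of (12) are smooth and vanish at $N=I$, so their derivatives agree there. Along (2) this gives
$$
\frac{d}{d\tau}\mathcal L\{\Sigma(\tau)\}\Big|_{\tau=0}=\langle M-I,H\rangle . \tag{13}
$$
When the $s_i$ are distinct, $z_i$ has derivative $-u_i^\top H_1u_i-v_i^\top H_2v_i$. Also, $\log\det(Q^\top\Sigma_1^{-1}Q)$ has derivative $-\sum_iu_i^\top H_1u_i$. Differentiating (4) and comparing with (13) for $T=1$ proves (5). Repeated singular values follow by continuity. ∎

### Appendix B: Proof of Proposition 2

**The identity.** We first show that
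$$
K_{\nu,n}(x)=\int\det(W)^\nu\det(I+W/b)^{-b}e^{-\operatorname{tr}(D_xW^{-1})}\,d\mu(W). \tag{14}
$$
Substitute $W=bG^{-1}$ and apply (10). The right side becomes
$$
\begin{aligned}
&b^{r\nu}\int\det(G)^{n/2}\det(I+G)^{-b}e^{-\operatorname{tr}(D_xG)/b}\,d\mu(G)\\
&\qquad=\frac{b^{r\nu}\Gamma_r(n/2)}{\pi^{rn/2}}\int_{\mathbb R^{r\times n}}\det(I_n+Z^\top Z)^{-b}e^{-\operatorname{tr}(D_xZZ^\top)/b}\,dZ .
\end{aligned}
$$
Write the determinant factor as $\mathbb Ee^{-\operatorname{tr}(\Omega Z^\top Z)}$ and interchange the integrals. Given $\Omega$, the integral in $Z$ is Gaussian and equals $\pi^{rn/2}\prod_{i,j}(y_j+x_i/b)^{-1/2}$. This proves (14).

**The error.** Since $(1+\alpha/b)^{-b}\ge e^{-\alpha}$, we have $K_{\nu,n}\ge K_\nu$.

For the other direction, give $W$ the probability law proportional to the integrand of (14). Let $\alpha_1,\dots,\alpha_r$ be its eigenvalues, and put
$$
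\omega_i=\frac{\alpha_i^2}{1+\alpha_i/b},\qquad J=\mathbb E\sum_i\omega_i .
$$
The inequality $\log(1+u)\ge u/(1+u)$ gives $\alpha_i-b\log(1+\alpha_i/b)\le\omega_i/b$. By Jensen's inequality,
$$
\frac{K_\nu(x)}{K_{\nu,n}(x)}=\mathbb E\exp\Big[-\sum_i\{\alpha_i-b\log(1+\alpha_i/b)\}\Big]\ge e^{-J/b}.
$$

It remains to bound $J$. The matrix $G=W^{-1}$ has Lebesgue density proportional to
$$
\det(G)^{-c}\det\{I+(bG)^{-1}\}^{-b}e^{-\operatorname{tr}(D_xG)} .
$$
This density decays exponentially at infinity. At the boundary of the cone it vanishes like $\det(G)^{b-c}$, where $b-c\ge3c\ge3$. Its derivative in the direction $I$ is therefore integrable, with integral zero. The logarithmic derivative in that direction is $-c\sum_i\alpha_i+\sum_i\omega_i-\sum_ix_i$, so
$$
J=\sum_ix_i+c\,\mathbb E\sum_i\alpha_i<\infty . \tag{15}
$$
Now
$$
\alpha_i=\frac{\alpha_i}{1+\alpha_i/b}+\frac{\omega_i}b\le\sqrt{\omega_i}+\frac{\omega_i}b .
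$$
Since $b\ge4c$ and $c\sqrt{\omega_i}\le c^2+\omega_i/4$, this gives $c\alpha_i\le c^2+\omega_i/2$. Substituting in (15) yields $J\le2(\sum_ix_i+rc^2)$. As $b\ge n/2$, (8) follows. ∎

### Appendix C: Proofs of Theorem 1 and Corollary 1

**Convexity of $\varphi_\nu$.** By (3), $\varphi_\nu-\varphi_{-\nu}$ is linear, so we may assume $\nu\ge0$. In (7), put $x_i=e^{z_i}$ and $y_j=e^{w_j}$. Up to a constant, $K_{\nu,n}$ is the integral of
$$
\prod_{i,j}\big(e^{w_j}+e^{z_i}/b\big)^{-1/2}\;\prod_j\exp\{(\nu+\tfrac12)w_j-e^{w_j}\}\;\prod_{j<k}e^{w_k}\big\{1-e^{-(w_k-w_j)}\big\}
$$
over the convex set $w_1<\dots<w_n$.

Every factor is jointly log-concave in $(z,w)$, because the logarithm of a sum of exponentials is convex and $\log(1-e^{-u})$ is concave for $u>0$. By Prékopa's theorem, $-\log K_{\nu,n}(e^{z_1},\dots,e^{z_r})$ is convex. By (8) it converges pointwise to $\varphi_\nu$, which is therefore convex.

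**Concavity along geodesics.** For positive definite $E_1,E_2$, the squared operator norm of $E_1^{1/2}YE_2^{1/2}$ is the spectral radius of $E_1YE_2Y^\top$. Hence
$$
\|E_1^{1/2}YE_2^{1/2}\|^2\le\|E_1YE_2\|\,\|Y\|. \tag{16}
$$
Along (2), the $s_i$ are the nonzero singular values of $e^{-\tau H_1/2}Ye^{-\tau H_2/2}$. List them in decreasing order, and apply (16) to the $j$th exterior powers, with $E_d=e^{-H_d/2}$. This gives
$$
\sum_{i\le j}z_i(1/2)\le\sum_{i\le j}\frac{z_i(0)+z_i(1)}2,\qquad j=1,\dots,r.
$$
A symmetric, convex, increasing function preserves weak majorization (Marshall, Olkin and Arnold, 2011, Chapter 3). Therefore
$$
\varphi_\nu\{z(1/2)\}\le\varphi_\nu\Big\{\frac{z(0)+z(1)}2\Big\}\le\frac{\varphi_\nu\{z(0)\}+\varphi_\nu\{z(1)\}}2 .
$$

The same argument, with $Y=\Sigma_1^{-1/2}Q$, $E_2=I$ and $j=r$, shows that $\log\det(Q^\top\Sigma_1^{-1}Q)$ is midpoint convex along geodesics. Finally, $a_0\ge0$ and each $\log\det\Sigma_d(\tau)$ is affine in $\tau$. Thus (4) is continuous and midpoint concave along every geodesic, which proves Theorem 1. ∎

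**Proof of Corollary 1.** The point at time $\tau\in[0,1]$ on a geodesic is the weighted geometric mean of its endpoints. This mean is monotone in both arguments (Bhatia, 2007, Chapters 4 and 6) and preserves diagonal matrices. So $\mathcal F$ is geodesically convex. The penalty is affine along geodesics, so $\mathcal L_\lambda$ is geodesically concave.

Write $\theta=(\Sigma,\Psi)$, and let $\mathcal Q(\cdot\mid\theta)$ be the minorant of $\mathcal L_\lambda$ given by (12). Suppose a subsequence of the EM iterates $\theta_m$ tends to $\theta\in\mathcal F$. By monotonicity of EM, for every $\theta'\in\mathcal F$,
$$
\mathcal L_\lambda(\theta)\ge\mathcal L_\lambda(\theta_{m+1})\ge\mathcal Q(\theta'\mid\theta_m).
$$
Passing to the limit along the subsequence shows that $\theta$ maximizes $\mathcal Q(\cdot\mid\theta)$. The minorant and $\mathcal L_\lambda$ have the same derivative at $\theta$. Hence $\mathcal L_\lambda$ has nonpositive derivative along every feasible geodesic from $\theta$, and concavity makes $\theta$ a global maximizer.

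Conversely, any maximizer maximizes its own minorant. Fix $\Psi_d$, and put
$$
\Theta=\Psi_d^{1/2}\Sigma_d^{-1}\Psi_d^{1/2},\qquad \widetilde S=\Psi_d^{-1/2}S_d\Psi_d^{-1/2}.
$$
Then $\Theta$ minimizes the strictly convex function $\operatorname{tr}(\Theta\widetilde S)-(1+\lambda_d)\log\det\Theta$ over $0\prec\Theta\preceq I$. In an eigenbasis of $\widetilde S$, invariance under sign changes forces the minimizer to be diagonal. Solving coordinatewise gives $1/\Theta_{ii}=\max\{1,\widetilde S_{ii}/(1+\lambda_d)\}$, which is the rank formula. ∎

### Appendix D: Proof of Theorem 2

The proof uses only geodesic concavity, (12) and (13).

**The gain in one step.** An iteration replaces $\Sigma$ by $\Sigma^{1/2}N\Sigma^{1/2}$, where $N=I+\gamma(M-I)$. Put $H=\log N$, and at step $m$ write
$$
\Delta_m=\operatorname{tr}(N-I-H),\qquad e_m=\mathcal L(\Sigma^*)-\mathcal L(\Sigma^{(m)}).
$$
Since $M$ and $N$ commute,
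$$
q(N)=\Delta_m+\gamma(1-\gamma)\operatorname{tr}\{N^{-1}(M-I)^2\}\ge\Delta_m .
$$
By (12),
$$
e_{m+1}\le e_m-\Delta_m. \tag{17}
$$

The matrix $N-I-H$ is positive semidefinite, so $\|N-I-H\|_F\le\Delta_m$. For real $u$, the quantity $e^u-1-u$ is at least $\frac14\min(|v|,v^2)$, both for $v=u$ and for $v=e^u-1$. Also, $\sum_i\min(|v_i|,v_i^2)\ge\min(\|v\|,\|v\|^2)$ for any vector $v$. Therefore
$$
4\Delta_m\ge\min(\|H\|_F,\|H\|_F^2),\qquad 4\Delta_m\ge\min(\|N-I\|_F,\|N-I\|_F^2). \tag{18}
$$

**The distance to the competitor.** Let $\delta=\operatorname{dist}(\cdot,\Sigma^*)$, $h=(1+\delta^2)^{1/2}$ and $h_m=h(\Sigma^{(m)})$.

The manifold $\mathcal M$ is complete and simply connected. Its sectional curvature on an orthonormal pair $E,F$ is $-\frac14\|EF-FE\|_F^2\in[-1,0]$. The Hessian comparison theorem bounds the Hessian of $\delta^2/2$ above by $\delta\coth\delta\le1+\delta$. Hence $h$ is 1-Lipschitz, and its Hessian is at most $(1+\delta)/h\le\sqrt2$.

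Let $H^*$ generate the geodesic from $\Sigma^{(m)}$ to $\Sigma^*$, so that $\nabla h=-H^*/h_m$ at $\Sigma^{(m)}$. Concavity and (13) give
$$
e_m\le\langle M-I,H^*\rangle. \tag{19}
$$
We claim that
$$
h_{m+1}\le h_m+4\Delta_m\qquad\text{whenever }e_m\ge0. \tag{20}
$$
If $\|H\|_F\ge1$, this follows from the Lipschitz property and (18). Otherwise, write $H=\gamma(M-I)-(N-I-H)$. By (19), $\langle\nabla h,M-I\rangle\le0$. Taylor's theorem along the geodesic and (18) then give
$$
h_{m+1}-h_m\le\langle\nabla h,H\rangle+\frac{\|H\|_F^2}{\sqrt2}\le\Delta_m+2\sqrt2\,\Delta_m\le4\Delta_m .
$$

**The rate.** The sequence $e_m$ is nonincreasing, so there is nothing to prove once $e_m\le0$. Before then, (17) and (20) show that $h_m+4e_m$ is nonincreasing, and hence at most $\rho$.

By (19) and $\gamma\ge1/2$, we have $\|N-I\|_F\ge e_m/(2\rho)$. This lower bound is less than one, so (18) gives
$$
\Delta_m\ge\frac{e_m^2}{16\rho^2}. \tag{21}
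$$
While $e_{m+1}>0$, it follows that $1/e_{m+1}\ge1/e_m+1/(16\rho^2)$. This proves the stated bound. As $\Sigma^*$ is arbitrary, $\mathcal L(\Sigma^{(m)})$ increases to $\sup\mathcal L$.

**Convergence of the iterates.** If $\Sigma^*$ is a maximizer, then $e_m\downarrow0$ and $h_m+4e_m$ is nonincreasing. So $\operatorname{dist}(\Sigma^{(m)},\Sigma^*)$ converges. The iterates are thus bounded and have a limit point, which is a maximizer. Taking that point as $\Sigma^*$, the distance converges and has a subsequence tending to zero. Hence it tends to zero. ∎

### Appendix E: Proof of Theorem 3

**Part 1.** By (3), assume $\nu\ge0$. Choose an even $n\ge8c$ of polynomial size for which the bound in (8) is at most $\varepsilon$. Put
$$
w_0(y)=y^{\nu-1/2}e^{-y},\qquad v(y)=\prod_i(y+x_i/b)^{-1/2},\qquad y>0 .
$$
The expectation in (7) is $Z(w_0v)/Z(w_0)$. We first truncate both weights and then discretize them.

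Since $2\nu$ is an integer, $2\Omega$ has the law of $GG^\top$, where $G$ is an $n\times(n+2\nu)$ standard Gaussian matrix. The smallest singular value of a square matrix is at least $n^{-1/2}$ times the least distance from a row to the span of the others. Apply this to the first $n$ columns of $G$, and use $\mathbb Ee^{\operatorname{tr}\Omega/2}=2^{nb}$. For $0<y_-<y_+$ we obtain
$$
\beta:=\mathbb P(y_1<y_-\text{ or }y_n>y_+)\le n\sqrt{2ny_-}+2^{nb}e^{-y_+/2}.
$$

The function $v$ is decreasing, and $\mathbb P(\operatorname{tr}\Omega\le2nb)\ge1/2$. Restricting the weights to $[y_-,y_+]$ therefore changes each of $Z(w_0)$ and $Z(w_0v)$ by a relative amount at most
$$
2\beta\Big\{\frac{v(0)}{v(2nb)}\Big\}^n=2\beta\prod_i\Big(1+\frac{2nb^2}{x_i}\Big)^{n/2}.
$$
This is at most $\varepsilon/2$ for polynomially large $y_+$ and $\log(1/y_-)$.

On $[y_-,y_+]$, the logarithm of either weight is Lipschitz in $\log y$, with constant $\nu+(r+1)/2+y_+$. On a geometric grid of polynomial size, we can thus replace each weight by a step function within a factor $e^{\pm\varepsilon/n}$. The integrand defining $Z$ is nonnegative, so $Z$ changes by a factor within $e^{\pm\varepsilon}$.

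For a step function, each matrix entry in (11) is a sum of polynomially many integrals of monomials over rectangles and triangles. These have closed forms. The Pfaffian is positive, so it is the square root of the determinant. The total error in $\log K_\nu$ is $O(\varepsilon)$, and rescaling $\varepsilon$ proves part 1.

**Derivatives.** Let $\nu\ge0$, and give $W$ the law proportional to the integrand of $K_\nu$. Then $g_i=\mathbb E\{x_i(W^{-1})_{ii}\}\ge0$. Invariance of $\mu$ under scaling gives $\sum_ig_i=\mathbb E\operatorname{tr}W-r\nu$.

The integration by parts used for (15) now gives
$$
\mathbb E\operatorname{tr}W^2=\sum_ix_i+c\,\mathbb E\operatorname{tr}W .
$$
As before, this implies $\mathbb E\operatorname{tr}W^2\le2(\sum_ix_i+rc^2)$. Hence
$$
\sum_ig_i\le\Big\{2r\Big(\sum_ix_i+rc^2\Big)\Big\}^{1/2}. \tag{22}
$$
By Theorem 1 and direct differentiation,
$$
0\le\partial_i^2\varphi_\nu=g_i-\operatorname{Var}\{x_i(W^{-1})_{ii}\}\le g_i .
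$$
Finite differences and part 1 therefore compute $g_i$ to any inverse polynomial accuracy at polynomial cost. For negative $\nu$, (3) adds $|\nu|$ to each $g_i$.

**Part 2: accuracy.** Start from $(I,I)$ with $\gamma=1/2$. At each step, use (5) to compute a symmetric block diagonal $\widetilde M$ with $\|\widetilde M-M\|_F\le\eta\le1/2$. Then update with $\widetilde N=(I+\widetilde M)/2$ in place of $N$.

Since $N\succeq I/2$, we can write $\widetilde N=N^{1/2}(I+E)N^{1/2}$ with $\|E\|_F\le\eta$. The exact and approximate updates are thus within distance $2\eta$. Also $N^{-1/2}MN^{-1/2}\preceq2I$, which gives
$$
|q(\widetilde N)-q(N)|\le\zeta:=6\eta\sqrt{p_1+p_2}.
$$
Consequently, (17) and (20) hold with an extra $\zeta$ on their right sides.

Let $G_0$ be the polynomial bound on the initial $\|M-I\|_F$ given by (5) and (22). For any competitor in the ball, (19) gives $e_0\le G_0B$. Set
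$$
\rho=2+B+4G_0B,\qquad m_*=\lceil64\rho^3/\varepsilon^2\rceil,
$$
and choose $\eta$ so that $5m_*\zeta\le\varepsilon$.

Suppose that $e_m>\varepsilon/2$ for all $m\le m_*$. Then $h_m+4e_m\le\rho$ throughout, and (21) gives $\Delta_m\ge\varepsilon^2/(64\rho^2)$. Summing yields $e_{m_*}\le e_0+m_*\zeta-\rho\le0$, a contradiction. So some $e_m$ is at most $\varepsilon/2$. Each later step increases the gap by at most $\zeta$, whence $e_{m_*}\le\varepsilon$.

**Part 2: cost.** It remains to bound the arguments passed to $K_\nu$. Initially $1/\kappa\le s_i\le1$. Since $\widetilde N\succeq M/4$, the next iterate $\Sigma'$ satisfies $\Sigma_d'\succeq S_d(\Sigma)/4$. By the Cauchy–Schwarz inequality,
$$
\|(\Sigma_1')^{-1/2}X_t(\Sigma_2')^{-1/2}\|_F\le\mathbb E_\Sigma\big\{\|(\Sigma_1')^{-1/2}U\|_F\,\|(\Sigma_2')^{-1/2}V\|_F\ \big|\ X=X_t\big\}\le4Tlp_1 .
$$
Thus every $x_i$ is polynomially bounded, uniformly over the iterations. By (5) and (22), so is $\|\widetilde N\|$. One step can therefore reduce the smallest nonzero singular value by at most a polynomial factor. Over $m_*$ steps, $\max_i|\log x_i|$ stays polynomially bounded. Part 1 completes the proof. ∎

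### Appendix F: Proof of Theorem 4

**Part 1.** Observing $\mathcal X$ is equivalent to observing its $l$ independent rank-one terms without their order. In polar coordinates, the likelihood of a term $u_1\circ\cdots\circ u_D$ is proportional to
$$
\prod_d\det(\Sigma_d)^{-1/2}\int_{w_1+\dots+w_D=0}\exp\Big\{\sum_dp_dw_d-\frac12\sum_de^{2w_d}u_d^\top\Sigma_d^{-1}u_d\Big\}\,dw .
$$
Along a geodesic, $e^{2w_d}u_d^\top\Sigma_d(\tau)^{-1}u_d$ is a nonnegative combination of exponentials of linear functions of $(w_d,\tau)$. The integrand is therefore jointly log-concave in $(w,\tau)$, and Prékopa's theorem gives geodesic concavity. Relations (12) and (13) hold as before, so Appendix D applies without change.

**Part 2.** Put $p=5T$ and $\Theta=\Sigma_1^{-1}$. Write one observation as $\sum_{i=1}^5z_i\circ m_i$, where
$$
m_i=\frac{U_{2,i}U_{3,i}^\top}{\|U_{2,i}\|\|U_{3,i}\|},\qquad z_i=\|U_{2,i}\|\|U_{3,i}\|\,U_{1,i}.
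$$
The $z_i$ are independent of the $m_i$ and are almost surely linearly independent. So $\mathcal V=\operatorname{span}(m_1,\dots,m_5)$ is the span of the observed $3\times3$ slices. Its law depends on neither $p$ nor $\Sigma_1$.

*Step 1: six rank-one matrices.* After invertible row and column transformations and rescaling, the $m_i$ become
$$
e_1e_1^\top,\quad e_2e_2^\top,\quad e_3e_3^\top,\quad\mathbf 1\mathbf 1^\top,\quad\alpha\beta^\top .
$$
An element $E$ of $\mathcal V$ then has an arbitrary diagonal and off-diagonal entries $x+y\alpha_i\beta_j$. Rank one requires $E_{12}E_{23}E_{31}=E_{13}E_{32}E_{21}$. This equation reads $xy(c_1x+c_2y)=0$, where
$$
c_1=\det(\mathbf 1,\alpha,\beta),\qquad c_2=\det(\mathbf 1,1/\alpha,1/\beta)\prod_i\alpha_i\beta_i,
$$
with reciprocals taken entrywise. Conversely, six nonzero off-diagonal entries that satisfy the equation have exactly one rank-one completion.

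At the point
$$
\alpha=(1,\tfrac12,\tfrac13),\qquad\beta=(\tfrac12,\tfrac13,\tfrac14) \tag{23}
$$
we have $c_2=0\ne c_1$. So $c_1$ and all $c_1\alpha_i\beta_j-c_2$ are nonzero polynomials, as is $c_2$. Almost surely, the root $(x,y)=(-c_2,c_1)$ therefore supplies exactly one further rank-one matrix $m_6$, up to scale.

The coefficients of $m_6$ on $m_4$ and $m_5$ are nonzero. By symmetry, so are all five of its coefficients. Hence any five of the six matrices form a basis of $\mathcal V$. In particular, the span of at most four of them contains no other rank-one matrix, which proves the remark about $l\le4$ after Theorem 4.

*Step 2: their conditional probabilities.* Regard the six matrices as projective points and label them measurably as functions of $\mathcal V$. Let $\pi_j$ be the conditional probability, given $\mathcal V$, that point $j$ is the one not used to generate the observation.

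Almost surely all $\pi_j$ are positive. Indeed, each span arises from finitely many five-tuples, so the tuples with conditional probability zero form a null set. Exchanging one member of a tuple with the sixth point is a rational involution, and so it preserves null sets.

With positive probability the $\pi_j$ are not all equal. Otherwise the five generating points and the sixth point would be exchangeable. Since they lie in a four-dimensional manifold, $m_5$ and $m_6$ would be within distance $\delta$ with probability $O(\delta^4)$. But near (23), with the coordinate transformations in a compact set, their distance is $O(|c_2|)$. The function $c_2$ vanishes on a smooth hypersurface through (23). That probability is therefore at least a constant times $\delta$, a contradiction.

*Step 3: the likelihood.* Return to the original coordinates and fix an orthonormal basis of $\mathcal V$. The observation becomes a $p\times5$ matrix $X$, and the six points become unit vectors in $\mathbb R^5$. Let $C_j$ have these vectors, except the $j$th, as its columns. If point $j$ is unused, then $X=Z_jC_j^\top$, where the columns of $Z_j$ are the $z_i$.

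Let $\psi_p$ be the density of $\log(\chi_p\chi_3\chi_3'/\sqrt p)$, for independent chi variables. The density of $z_i$ is proportional to
$$
\det(\Theta)^{1/2}(z^\top\Theta z)^{-p/2}\,\psi_p\{\tfrac12\log(z^\top\Theta z/p)\}.
$$
Put $G=X^\top\Theta X/p$ and $G^{(j)}=C_j^{-1}GC_j^{-\top}$. The Jacobian of $X\mapsto Z_j$ is
$$
|\det C_j|^{-p}=(\det G^{(j)}/\det G)^{p/2}.
$$
So the likelihood of one observation is proportional to $\det(\Theta)^{5/2}\det(G)^{-p/2}F_p(G)$, where
$$
F_p(G)=\sum_{j=1}^6\pi_j\bigg(\frac{\det G^{(j)}}{\prod_iG^{(j)}_{ii}}\bigg)^{p/2}\prod_{i=1}^5\psi_p\big(\tfrac12\log G^{(j)}_{ii}\big). \tag{24}
$$

The $p\times p$ matrix $\mathbb X=(X_1,\dots,X_T)$ is almost surely invertible. We may therefore use $\mathbb G=\mathbb X^\top\Theta\mathbb X/p\in\mathcal P_p$ as the parameter. If $G_1,\dots,G_T$ are its diagonal blocks, the full likelihood is proportional to
$$
\bigg(\frac{\det\mathbb G}{\prod_t\det G_t}\bigg)^{p/2}\prod_{t=1}^TF_{p,t}(G_t).
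$$
By Fischer's inequality, the first factor is at most one, with equality when $\mathbb G$ is block diagonal. Each choice of local maxima of the $F_{p,t}$ thus gives a local maximum of the likelihood. It is global only if every chosen maximum is global.

*Step 4: six peaks in most blocks.* Each $F_p$ is positive and continuous, and tends to zero as $G$ leaves every compact subset of $\mathcal P_5$. So it has a global maximum.

As $p\to\infty$, $\psi_p$ converges uniformly to the density $\psi$ of $\log(\chi_3\chi_3')$. This density is log-concave and analytic, so it has a unique mode $u_0$.

The ratio in the $j$th term of (24) equals one on the closed set
$$
\mathcal D_j=\{G\in\mathcal P_5:G^{(j)}\text{ is diagonal}\}=\Big\{\sum_{i\ne j}d_im_im_i^\top:d_i>0\Big\},
$$
and is smaller elsewhere. By Step 1 the six matrices $m_im_i^\top$ are linearly independent, so the sets $\mathcal D_j$ are disjoint.

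Take disjoint closed balls around the points $G_j^*=e^{2u_0}C_jC_j^\top$, each meeting only its own $\mathcal D_j$. Both $F_p(G_j^*)$ and the maximum of $F_p$ over the $j$th ball tend to $\pi_j\psi(u_0)^5$.

The maximum over the boundary of that ball has a strictly smaller upper limit. To see this, take any convergent sequence of boundary points as $p\to\infty$. If its limit lies outside $\mathcal D_j$, then $F_p\to0$ along it. Otherwise, at least one argument of $\psi$ at the limit differs from $u_0$.

Hence there is an almost surely finite $p_0(\mathcal V)$ such that $F_p$ has at least six local maxima for all $p\ge p_0(\mathcal V)$. After enlarging $p_0$, at least one of them is nonglobal whenever the $\pi_j$ are not all equal.

The spaces $\mathcal V_t$ are independent, with a common law that does not depend on $T$. With probability tending to one, at least $0.95T$ of them satisfy $p_0(\mathcal V_t)\le5T$, and by Step 2 at least one of these has unequal $\pi_j$. Fix a nonglobal maximum in that block and choose freely in the others. This gives at least $6^{0.95T-1}$ nonglobal local maxima, which exceeds $5^T$ for large $T$. ∎
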